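\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\D{\,\mathrm{d}}
\newcommand\Sq{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{Conditions for global optimality of the flat topography in periodic raceway ponds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bottom of a raceway pond determines the light that microalgae receive along a lap. We study its design in the laminar Han--Saint-Venant model of Bernard, Lu, Sainte-Marie and Salomon, with fixed volume, periodic photoinhibition and no mixing device. These authors proved that the flat topography is a critical point of the average growth rate, and conjectured from their simulations that it is the global maximizer. We prove this conjecture, with uniqueness and a stability estimate, for their biological and optical parameters, for every length and discharge, and for at least $40$ layers or a continuum of layers. We also show that global optimality depends on the parameters. For arbitrary Han parameters, a continuum of layers, and a surface light not exceeding the intensity of maximal steady growth, the flat topography is a global maximizer if and only if the optical depth is at most an explicit threshold. The proofs reduce the control problem to an inequality in one real variable.
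\end{abstract}

\paragraph{Keywords:} periodic optimal control, global optimality, microalgae, Han model, Saint-Venant system, raceway pond

\section{Introduction}

Microalgae are often grown in raceways, which are shallow looped channels lit from above. Light decays quickly with depth, so that cells near the surface may be inhibited while those near the bottom are starved. The model of Han~\cite{Han} describes both effects. When the photosystems are at equilibrium, the best optical depth for the culture is known~\cite{BL}. Damage and repair take minutes, however, and growth under a varying light differs from its equilibrium value~\cite{FLB}. One may try to exploit this delay by mixing the layers~\cite{BLS1}, by shaping the bottom~\cite{BLSS}, or by doing both~\cite{BLS2}.

This paper concerns the shape of the bottom. For a fixed volume and a periodic photoinhibition state, Bernard, Lu, Sainte-Marie and Salomon proved that the flat topography satisfies the first-order optimality system~\cite[Theorem~3.1]{BLSS}. Their optimization runs, made with $40$ layers, always converged to it, and they conjectured that it is the global maximizer~\cite[Section~4.3.4]{BLSS}. We know of no later result on this question.

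The closest global results deal with a single scalar equation. For a bottleneck system, whose dynamics has the same form as that of one layer of the pond, a constant inflow is optimal among periodic inflows of given mean; see Sadeghi et al.~\cite{SAMS} and the short proof of Katriel~\cite{Katriel}. Bayen, Rapaport and Tani~\cite{BRT} give conditions under which periodic controls improve a scalar system that is linear in the control. These results do not apply here. One control drives all the layers, it enters the dynamics and the objective nonlinearly, and a change that harms one layer may help another.

We proceed as follows, always with fixed volume, periodicity and no mixing. We first bound the growth of each layer by the average of a function of the water depth alone. This gives a sufficient condition for global optimality, in the form of an inequality in one variable (Theorem~\ref{thm:suff}). Short pits and shoals give a necessary condition (Theorem~\ref{thm:nec}). For a continuum of layers in weak light, meaning that the surface intensity does not exceed the intensity of maximal steady growth, we show that the two conditions coincide, whatever the Han parameters (Theorem~\ref{thm:weak}). The pond simulated in~\cite{BLSS} is lit about ten times more strongly than this. For that pond we verify the sufficient condition directly, for at least $40$ layers and for the continuum, which proves the conjecture (Theorem~\ref{thm:ref}). Some restriction on the data is unavoidable: in the continuum model, the flat bottom is no longer optimal if the same culture is $0.47$\,m deep instead of $0.40$\,m (Theorem~\ref{thm:fail}).

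Section~\ref{sec:model} recalls the model. Section~\ref{sec:opt} contains the optimality conditions and the weak-light threshold, and Section~\ref{sec:ref} treats the pond of~\cite{BLSS}. The appendices contain the estimates needed for that pond and the second variation.

\section{Hydrodynamic and biological models}\label{sec:model}

\subsection{Flow and photosystems}

We take the model from~\cite[Section~2]{BLSS}. A steady Saint-Venant flow on $[0,L]$, with depth $h(x)$ and discharge $Q_0>0$, has velocity $Q_0/h$. Up to a constant, its topography is $z_b=-h-Q_0^2/(2g_0h^2)$, where $g_0$ is gravity. Thus $h$ serves as the control, and a constant $h$ gives the flat topography. The flow is subcritical where $h>h_c:=(Q_0^2/g_0)^{1/3}$.

A cell keeps its relative depth $\theta\in[0,1]$ along the lap. It receives the light $I=I_se^{-\varepsilon\theta h(x)}$, where $I_s$ is the surface intensity and $\varepsilon$ the extinction coefficient. Its inhibited fraction $C_\theta$ and its net growth rate $\mu$ satisfy
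\[
C_\theta'=\frac{h}{Q_0}\Big(\frac{k_d\tau(\sigma I)^2}{1+\tau\sigma I}(1-C_\theta)-k_rC_\theta\Big),
\qquad
\mu=\frac{k\sigma I}{1+\tau\sigma I}(1-C_\theta)-R,
\]
where $k_d,k_r,\tau,\sigma,k,R$ are positive constants.

\subsection{Dimensionless form}

Set $\kappa:=k_d/(\tau k_r)$ and $s_0:=\tau\sigma I_s$. The following are functions of the optical depth $z\ge0$, and primes on them denote derivatives in $z$:
\begin{gather*}
s:=s_0e^{-z},\qquad q:=1+s+\kappa s^2,\qquad g:=\frac{s}{1+s},\qquad b:=\kappa sg,\qquad a:=1+b,\\
m:=\frac ga=\frac sq,\qquad c:=\frac ba=\frac{\kappa s^2}{q},\qquad
\psi:=\sqrt{mc}=\sqrt{\kappa s}\,m=\frac{\sqrt{gb}}a .
\end{gather*}
Under constant light, $c$ is the inhibited fraction and $(k/\tau)m$ is the gross growth rate. Differentiation gives
\begin{equation}\label{eq:slopes}
\begin{gathered}
\lambda:=-\frac{m'}m=\frac{1-\kappa s^2}{q},\qquad
\ell:=-\frac{\psi'}\psi=\lambda+\frac12,\\
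\lambda'=m-(1-4\kappa)m^2>0,\qquad -\frac{a'}a=c(2-g).
\end{gathered}
\end{equation}
Hence $a$ is decreasing, and $m$, $\psi$, $c$ are log-concave, as is $g$. Steady growth is maximal for $\kappa s^2=1$, that is, at the intensity
\[
I_{\rm opt}:=\frac1\sigma\sqrt{\frac{k_r}{k_d\tau}}.
\]

With $d(x):=\varepsilon h(x)$, the periodic state solves
\begin{equation}\label{eq:C}
C_\theta'=\frac{k_rh}{Q_0}\big(b(\theta d)-a(\theta d)C_\theta\big),\qquad C_\theta(0)=C_\theta(L).
\end{equation}
For a bounded $h>0$, Duhamel's formula shows that~\eqref{eq:C} has a unique solution and that $C_\theta(x)$ is a weighted mean of the values of $c(\theta d(\cdot))$. So $C_\theta$ is Lipschitz, smaller than $1$, and bounded away from $0$.

\section{Optimization problem}\label{sec:opt}

\subsection{Objective function and vertical discretization}

Fix a mean depth $h_0$, and set $V:=h_0L$ and $D:=\varepsilon h_0$. A depth $h$ is \emph{admissible} if $h\in L^\infty(0,L)$, $h>0$ and $\int_0^Lh\D x=V$. Write $\langle f\rangle:=V^{-1}\int_0^Lfh\D x$.

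For a finite number $N$ of layers, let $\nu$ be the uniform probability on the points $(i-\frac12)/N$, $1\le i\le N$. For $N=\infty$, let $\nu$ be the Lebesgue measure on $[0,1]$. We maximize the average growth rate
\begin{equation}\tag{P}\label{eq:P}
\bar\mu_N(h)=\frac k\tau J(h)-R,\qquad
J(h):=\int\big\langle g(\theta d)(1-C_\theta)\big\rangle\D\nu(\theta),
\end{equation}
over admissible depths. For finite $N$ this is problem (P1) of~\cite{BLSS}. For $N=\infty$ it is the problem that (P1) discretizes.

Let $\Sq_tf:=t\int f(\theta t)\D\nu$. This is the midpoint rule for $\int_0^tf$, and it equals the integral if $N=\infty$. Define
\[
F(t):=\Sq_tm,\qquad p:=F'(D),\qquad P:=\int\psi(\theta D)^2\D\nu .
\]
Then $J(h_0)=F(D)/D$, and $p=m(D)$ if $N=\infty$.

\subsection{A sufficient condition}

Set $W(z,\zeta):=a(\zeta)\big(\psi(\zeta)-\psi(z)\big)^2$. Since $a\psi=\sqrt{gb}$ and $m+a\psi^2=g$, we have, with $\eta=\psi(z)$ and the other functions evaluated at $\zeta$,
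\begin{equation}\label{eq:square}
m(\zeta)+W(z,\zeta)=g-2\eta\sqrt{gb}+\eta^2a=\eta^2+g\big(1-\eta\sqrt{\kappa s}\big)^2 .
\end{equation}
The next lemma removes the state from the problem. As in~\cite{Katriel}, it rests on averaging the equation over a period. In the language of dissipativity~\cite{AAR}, it uses a multiple of $\ln C_\theta$ as a storage function.

\begin{lemma}\label{lem:layer}
For every admissible $h$ and every $\theta\in[0,1]$,
\[
\big\langle g(\theta d)(1-C_\theta)\big\rangle\le\big\langle m(\theta d)+W(\theta D,\theta d)\big\rangle .
\]
\end{lemma}

\begin{proof}
Dividing~\eqref{eq:C} by $C_\theta$ and integrating gives $\langle b/C_\theta\rangle=\langle a\rangle$. Let $\eta=\psi(\theta D)$. Averaging the inequality $gC_\theta+\eta^2b/C_\theta\ge2\eta\sqrt{gb}$ gives $\langle gC_\theta\rangle\ge\langle2\eta\sqrt{gb}-\eta^2a\rangle$. We conclude by~\eqref{eq:square}.
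\end{proof}

For a real number $d\ge0$, define
\begin{gather*}
\Delta(d):=F(D)+p(d-D)-F(d),\qquad E(d):=\int W(\theta D,\theta d)\D\nu,\\
G(d):=\Delta(d)-d\,E(d).
\end{gather*}
Here $\Delta$ measures the loss at equilibrium, and $E$ bounds the gain due to the delay of the photosystems. The function $G$ is smooth, depends only on $(\kappa,s_0,D,N)$, and satisfies $G(D)=G'(D)=0$.

\begin{theorem}\label{thm:suff}
For every admissible $h$,
\[
J(h)\le J(h_0)-\frac1{DL}\int_0^LG\big(\varepsilon h(x)\big)\D x .
\]
In particular, if $G(d)>0$ for all positive $d\ne D$, then $h_0$ is the unique global maximizer of~\eqref{eq:P}, for every $L$ and $Q_0$.
\end{theorem}

\begin{proof}
Integrating Lemma~\ref{lem:layer} in $\theta$ gives
\[
DL\,J(h)\le\int_0^L\big(F(d)+d\,E(d)\big)\D x=\int_0^L\big(F(D)+p(d-D)-G(d)\big)\D x .
\]
The volume constraint says that $\int_0^L(d-D)\D x=0$.
\end{proof}

We shall estimate $G$ in two ways. First, let
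\[
\varphi(z):=z^2a(z)\psi'(z)^2,\qquad K(t):=(\Sq_t\varphi)^{1/2}.
\]
Writing $\psi(\theta d)-\psi(\theta D)=\int_D^d\theta\psi'(\theta t)\D t$ and using Minkowski's inequality, we get
\begin{equation}\label{eq:mink}
\sqrt{E(d)}\le\bigg|\int_D^d\sup_{0\le\theta\le1}\Big(\frac{a(\theta d)}{a(\theta t)}\Big)^{1/2}\frac{K(t)}{t^{3/2}}\D t\bigg| .
\end{equation}
Second, by~\eqref{eq:square},
\begin{equation}\label{eq:far}
G(d)=F(D)+p(d-D)-Pd-d\int g(\theta d)\Big(1-\psi(\theta D)\sqrt{\kappa s(\theta d)}\Big)^2\D\nu .
\end{equation}

\begin{lemma}\label{lem:open}
The property
\begin{equation}\label{eq:strict}
G>0\ \text{on}\ [0,\infty)\setminus\{D\},\qquad G''(D)>0,\qquad p>P
\end{equation}
is open with respect to $(\kappa,s_0,D,1/N)$. Moreover, $G(d)/d\to p-P$ as $d\to\infty$.
\end{lemma}

\begin{proof}
The integrand in~\eqref{eq:far} is at most a constant times $e^{-\theta d}$, and $\int e^{-\theta d}\D\nu\le1/d$ by convexity. Hence $G(d)/d=p-P+O(1/d)$, uniformly in $N$ and locally uniformly in $(\kappa,s_0,D)$. This settles large $d$. On bounded intervals, $G$ depends continuously on $(\kappa,s_0,D,1/N)$ in the $C^2$ norm, and it always has a double zero at $D$.
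\end{proof}

\subsection{A necessary condition}

We now use needle variations, which the weak maximum principle does not see.

\begin{theorem}\label{thm:nec}
For any parameters and any $N\le\infty$, if $h_0$ is a global maximizer of~\eqref{eq:P}, then $P\le p\le F(D)/D$. For $N=\infty$ this reads
\begin{equation}\label{eq:nec}
\int_0^Dmc\D z\le D\,m(D)\le\int_0^Dm\D z .
\end{equation}
\end{theorem}

\begin{proof}
Integrating~\eqref{eq:C} gives $\langle a(1-C_\theta)\rangle=1$. Since $g=ma$, we have for every $D_1>0$
\begin{equation}\label{eq:exact}
J(h)=\frac{F(D_1)}{D_1}+\int\Big\langle\big(m(\theta d)-m(\theta D_1)\big)a(\theta d)(1-C_\theta)\Big\rangle\D\nu .
\end{equation}
Fix $M>0$. For a small $\delta>0$, take $d=M$ on an interval of length $\delta LD/M$, and $d=D_1:=D(1-\delta)/(1-\delta D/M)$ elsewhere. This depth is admissible, and the interval has weight $\delta$ for $\langle\cdot\rangle$.

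The function $C_\theta-c(\theta D_1)$ solves a periodic linear equation with total damping at least $k_rV/Q_0$. Its source is bounded and supported in that interval. Hence $C_\theta=c(\theta D)+O(\delta)$ uniformly. As $1-c=1/a$, it follows from~\eqref{eq:exact} that $(J(h)-J(h_0))/\delta$ tends to
\[
\Big(\frac{F(D)}D-p\Big)\Big(1-\frac DM\Big)+\int\big(m(\theta M)-m(\theta D)\big)\frac{a(\theta M)}{a(\theta D)}\D\nu
\]
as $\delta\to0$. This limit must be nonpositive for all $M$. The integral is bounded, so letting $M\to0$ gives $p\le F(D)/D$. As $M\to\infty$, the integral tends to $-\int(m-mc)(\theta D)\D\nu=P-F(D)/D$, which gives $P\le p$.
\end{proof}

\begin{remark}\label{rem:smooth}
By Duhamel's formula, $J$ is continuous under bounded almost everywhere convergence. After mollification, the better depths above can therefore be taken smooth and periodic. If $p<P$, they are pits in which the cells recover in the dark, and they are subcritical for small $\delta$ whenever $h_0>h_c$. If $p>F(D)/D$, they are shoals, and they are subcritical when $Q_0$ is small enough.
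\end{remark}

\subsection{The exact threshold in weak light}

In this subsection $I_s\le I_{\rm opt}$, so that $\kappa s^2\le e^{-2z}$. Then $0\le\lambda<1$, the functions $m$ and $\psi$ decrease, and
\begin{equation}\label{eq:mprime}
-m'=\Big(\frac1{\kappa s^2}-1\Big)\psi^2\ge(e^{2z}-1)\psi^2 .
\end{equation}
Define
\begin{gather*}
H(t):=t\,m(t)-\int_0^t\psi^2\D z,\\
\Lambda(t):=\frac3{2t^2}\int_0^tz^2(-\psi^2)'\D z=\frac3{t^2}\int_0^tz\psi^2\D z-\frac32\psi(t)^2 .
\end{gather*}
We have $H'(t)=m(1-c)\big(1-t\frac{1-\kappa s^2}{1+s}\big)$, which changes sign once, from positive to negative. Since $H(0)=0>H(\infty)$, the function $H$ has a unique positive zero $D^*=D^*(\kappa,s_0)$. It is positive on $(0,D^*)$ and negative beyond $D^*$.

\begin{lemma}\label{lem:decay}
For $\zeta\ge z$ one has $a(\zeta)\big(\psi(z)-\psi(\zeta)\big)\le\psi(z)\big(1-e^{-3(\zeta-z)/2}\big)$. In particular, $-a\psi'\le\frac32\psi$.
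\end{lemma}

\begin{proof}
Let $w=e^{z-\zeta}\le1$ and
\[
r=\frac{(a\psi)(\zeta)}{(a\psi)(z)}=w^{3/2}\frac{1+s(z)}{1+s(\zeta)}\ge w^{3/2}.
\]
Then $b(\zeta)=r\sqrt w\,b(z)$, so that
\[
a(\zeta)\Big(1-\frac{\psi(\zeta)}{\psi(z)}\Big)=1+r\sqrt w\,b(z)-r\big(1+b(z)\big)\le1-r\le1-w^{3/2}.
\]
The second claim follows by letting $\zeta\to z$.
\end{proof}

\begin{lemma}\label{lem:Lambda}
For $0<t\le D^*$ one has $\Lambda(t)<-m'(t)$.
\end{lemma}

\begin{proof}
Suppose first that $t\lambda(t)\ge3$. Since $\ell\ge\frac12$, we have $\psi^2\le(-\psi^2)'$. Hence
\[
\int_0^tz\psi^2\D z\le\int_0^tz(-\psi^2)'\D z\le\int_0^t\psi^2\D z\le t\,m(t),
\]
and $\Lambda(t)<3m(t)/t\le-m'(t)$.

Suppose now that $t\lambda(t)<3$. Then $y:=2t\ell(t)\le\min(3t,t+6)$. Log-concavity gives $\psi(z)^2\le\psi(t)^2e^{y(1-z/t)}$, so $\Lambda(t)\le\psi(t)^2\,\Sigma(y)$, where
\[
\Sigma(y):=\frac{3(e^y-1-y)}{y^2}-\frac32=3\sum_{n\ge1}\frac{y^n}{(n+2)!}.
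\]
By~\eqref{eq:mprime} it suffices to show that $\Sigma(y)<e^{2t}-1$. If $t\ge3$, then
\[
\Sigma(t+6)\le\frac{e^{t+6}}{27}-\frac32<e^{2t}-1,
\]
because $e^3<27$. If $t\le3$, consider
\[
e^{2t}-1-\Sigma(3t)=\sum_{n\ge1}\Big(1-\frac{3(3/2)^n}{(n+1)(n+2)}\Big)\frac{(2t)^n}{n!}.
\]
The coefficients are positive for $n\le8$ and negative for $n\ge9$, so the sum divided by $t^8$ is decreasing. It is positive at $t=3$, since $\Sigma(9)<300<e^6-1$. It is therefore positive on $(0,3]$.
\end{proof}

\begin{theorem}\label{thm:weak}
Assume that $I_s\le I_{\rm opt}$. Let the Han parameters, $L$ and $Q_0$ be arbitrary.
\begin{enumerate}
\item For $N=\infty$, the constant depth $h_0$ is a global maximizer of~\eqref{eq:P} if and only if
\[
\int_0^Dmc\D z\le D\,m(D),\qquad\text{that is,}\qquad\varepsilon h_0\le D^* .
\]
In that case it is the only global maximizer.
\item For all sufficiently large finite $N$, depending only on $(\kappa,s_0,D)$, it is the unique global maximizer if $D<D^*$, and it is not a global maximizer if $D>D^*$.
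\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\infty$. Necessity follows from Theorem~\ref{thm:nec}. Assume that $D\le D^*$. By Theorem~\ref{thm:suff}, it is enough to prove that $G(d)>0$ for $d\ne D$.

\emph{Case $d>D$.} Put $\xi=d-D$. We differentiate $d\,E(d)=\int_0^dW(\zeta D/d,\zeta)\D\zeta$ and then substitute $z=\zeta D/d$. This gives
\begin{equation}\label{eq:Gprime}
G'(d)=m(D)-m(d)-W(D,d)+\frac1D\int_0^Dz\,\partial_1W(z,zd/D)\D z .
\end{equation}
Here $\partial_1W(z,\zeta)=2\psi'(z)a(\zeta)(\psi(z)-\psi(\zeta))$. As $\psi'<0$, Lemma~\ref{lem:decay} yields
\[
-\partial_1W(z,zd/D)\le(-\psi^2)'(z)\big(1-e^{-3z\xi/(2D)}\big).
\]
The positive measure $\frac zD(-\psi^2)'\D z$ on $[0,D]$ has mass $M_1:=P-\psi(D)^2$. The integral of $3z/(2D)$ against it is $\Lambda(D)$. By Jensen's inequality, the last term of~\eqref{eq:Gprime} is at least $-M_1(1-e^{-\Lambda(D)\xi/M_1})$.

For the other terms, \eqref{eq:square} gives
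\[
m(d)+W(D,d)-\psi(D)^2=g(D+\xi)\big(1-c(D)e^{-\xi/2}\big)^2 .
\]
This function of $\xi\ge0$ is log-concave. At $\xi=0$ it has value $M_2:=m(D)-\psi(D)^2$ and derivative $m'(D)$. It is therefore at most $M_2e^{-|m'(D)|\xi/M_2}$. Together these bounds give
\begin{equation}\label{eq:Gpos}
G'(d)\ge\int_0^{|m'(D)|\xi}e^{-u/M_2}\D u-\int_0^{\Lambda(D)\xi}e^{-u/M_1}\D u .
\end{equation}
Now $M_2-M_1=H(D)/D\ge0$, and $|m'(D)|>\Lambda(D)$ by Lemma~\ref{lem:Lambda}. Thus $G'>0$ on $(D,\infty)$, and $G(d)>0$.

\emph{Case $0<d<D$.} By~\eqref{eq:slopes} and the inequality $1+e^u\ge3u$,
\[
-\frac{za'}a\le2zc\le\frac{2z}{1+e^{2z}}\le\frac13 .
\]
So $z^{1/3}a(z)$ is nondecreasing, and~\eqref{eq:mink} gives $d\,E(d)\le U(D)^2$, where
\[
U(t):=d^{1/3}\int_d^tK(u)u^{-4/3}\D u .
\]
Let $y=(d/t)^{1/3}$. Then $U'(t)=yK(t)/t$. Since $K$ is nondecreasing, $U(t)\le3K(t)(1-y)$. Lemma~\ref{lem:decay} gives $\varphi\le\frac34z^2(-\psi^2)'$, hence $2K(t)^2\le t^2\Lambda(t)$. Using $3y(1-y)\le1-y^3$ and Lemma~\ref{lem:Lambda}, we obtain for $d<t\le D$
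\[
(U^2)'(t)\le\frac{2K(t)^2}{t}(1-y^3)\le(t-d)\Lambda(t)<-(t-d)m'(t).
\]
Integration gives $d\,E(d)<\int_d^D(m-m(D))\D z=\Delta(d)$. This proves the first statement.

If $D<D^*$, then~\eqref{eq:strict} holds for $N=\infty$. Indeed, $G(0)=\Delta(0)>0$, $G''(D)>0$ by~\eqref{eq:Gpos}, and $p-P=H(D)/D>0$. Lemma~\ref{lem:open} extends~\eqref{eq:strict} to large $N$. If $D>D^*$, then $p<P$ for $N=\infty$, hence for large $N$, and Theorem~\ref{thm:nec} applies.
\end{proof}

\section{The reference raceway}\label{sec:ref}

\subsection{Parameter setting}

The simulations of~\cite[Section~4]{BLSS} use $k_r=6.8\cdot10^{-3}\,{\rm s^{-1}}$, $k_d=2.99\cdot10^{-4}$, $\tau=0.25\,{\rm s}$, $\sigma=0.047\,{\rm m^2\,\mu mol^{-1}}$ and $I_s=2000\,{\rm \mu mol\,m^{-2}\,s^{-1}}$. One percent of the light reaches the mean depth $h_0=0.4$\,m. Thus
\begin{equation}\label{eq:data}
\kappa=\frac{299}{1700},\qquad s_0=23.5,\qquad D=\ln100 .
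\end{equation}
Here $I_{\rm opt}\approx203\,{\rm \mu mol\,m^{-2}\,s^{-1}}$, so Theorem~\ref{thm:weak} does not apply.

Let $\omega:=\sqrt{1-4\kappa}$ and $r_\pm:=(1\pm\omega)/(2\kappa)$, so that $q=\kappa(s+r_-)(s+r_+)$. We have the antiderivatives
\begin{equation}\label{eq:prim}
\int m\D z=\frac1\omega\ln\frac{s+r_+}{s+r_-},\qquad
\int\psi^2\D z=\frac1{\omega^2}\Big(\frac{1+(1-2\kappa)s}{q}-2\kappa\int m\D z\Big).
\end{equation}
Every decimal below comes from evaluating a closed formula, and $\approx$ denotes rounding to the last digit shown. With $\Delta_\infty(d):=\int_d^D(m-m(D))\D z$, we find
\begin{equation}\label{eq:values}
\begin{gathered}
m(0)\approx0.1932,\quad m(D)\approx0.1888,\quad\lambda(D)\approx0.7956,\quad-m'(D)\approx0.1502,\\
\int_0^Dm\D z\approx1.8159,\qquad\int_0^D\psi^2\D z\approx0.5179,\qquad\Delta_\infty(1)\approx0.8534 .
\end{gathered}
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:est}. Both assume~\eqref{eq:data} and $40\le N\le\infty$.

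\begin{lemma}\label{lem:quad}
One has $\Delta(d)\ge\Delta_\infty(d)-0.0016(d-D)^2$ for all $d\ge0$. Moreover, $F(D)\ge1.814$, $p\ge0.1864$ and $P\le0.1127$.
\end{lemma}

\begin{lemma}\label{lem:profile}
\begin{enumerate}
\item One has $\psi^2\le0.22$ everywhere, and $\sqrt\kappa\,\psi\ge0.164$ on $[0,2]$.
\item The function $za(z)$ is nondecreasing, and $-m'$ is log-concave on the half-line where it is positive.
\item One has $K(t)^2\le0.058\,t^2$ for all $t$, and $K(t)^2\le0.73$ for $t\le9.5$.
\end{enumerate}
\end{lemma}

\subsection{Global optimality}

\begin{theorem}\label{thm:ref}
Assume~\eqref{eq:data} and $40\le N\le\infty$. For every $L$, every $Q_0$ and every admissible $h$,
\[
\bar\mu_N(h_0)-\bar\mu_N(h)\ge\frac{k}{500\,\tau V}\int_0^L\frac{(h-h_0)^2}{\max(h,h_0)}\D x .
\]
Hence the constant depth $h_0$ is the unique global maximizer of~\eqref{eq:P}. For each such $N$, it remains so for $(\kappa,s_0,D)$ in a neighborhood of~\eqref{eq:data}.
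\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{eq:goal}
G(d)\ge0.002\,\frac{(d-D)^2}{\max(d,D)}\qquad\text{for all }d\ge0 .
\end{equation}
This implies~\eqref{eq:strict}, so the theorem then follows from Theorem~\ref{thm:suff} and Lemma~\ref{lem:open}. Lemmas~\ref{lem:quad} and~\ref{lem:profile} are used throughout.

\emph{Case $0\le d\le1$.} Since $a\le1+\kappa s$ and $s$ is convex,
\[
d\,E(d)\le0.22\,\Sq_d(1+\kappa s)\le0.22\int_0^1(1+\kappa s)\D z<0.795 .
\]
By log-concavity and~\eqref{eq:values}, $m\ge m(D)$ on $[0,D]$. Hence $\Delta(d)\ge\Delta_\infty(1)-0.0016D^2>0.819$. Thus $G(d)>0.024>0.002D$.

\emph{Case $1\le d\le D$.} As $za(z)$ is nondecreasing, \eqref{eq:mink} gives
\[
d\,E(d)\le\Big(\int_d^D\frac{K(t)}t\D t\Big)^2\le0.058(D-d)^2 .
\]
Let $f(d)=\Delta_\infty(d)-0.064(D-d)^2$, so that $f''=-m'-0.128$. The set where $f''>0$ is an interval containing $D$. So $f$ is first concave and then convex on $[1,D]$. Since $f(D)=f'(D)=0$ and $f(1)>0.02$, we get $f\ge0$ on $[1,D]$. Therefore
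\[
G(d)\ge(0.064-0.0016-0.058)(D-d)^2=0.0044(D-d)^2 .
\]

\emph{Case $D<d\le9.5$.} Put $\xi=d-D\le4.9$. Log-concavity gives $m(D+u)\le m(D)e^{-\lambda(D)u}$. With $y-1+e^{-y}\ge y^2/(2+y)$ for $y\ge0$, this yields
\[
\Delta_\infty(d)\ge\frac{|m'(D)|\,\xi^2}{2+\lambda(D)\xi}\ge\frac{0.15\,\xi^2}{2+0.8\xi}.
\]
Let $B:=18.4+1.8\xi$, and note that $B\le4d$. The concave function $(\sqrt d+\sqrt D)^2$ exceeds $B$ at $\xi=0$ and $\xi=4.9$, hence in between. As $a$ decreases, \eqref{eq:mink} gives
\[
d\,E(d)\le\frac{4\cdot0.73}{D}\big(\sqrt d-\sqrt D\big)^2\le\frac{0.635\,\xi^2}{B}.
\]
Consequently
\[
\frac{B\,G(d)}{\xi^2}\ge\frac{0.15B}{2+0.8\xi}-0.0016B-0.635 .
\]
The right side decreases in $\xi$ and exceeds $0.011$ at $\xi=4.9$. So $G(d)\ge0.011\,\xi^2/(4d)$.

\emph{Case $d\ge9.5$.} If $\theta d\le4$, then $\theta D\le2$. Also $\psi(\theta D)^2\kappa s(\theta d)\le0.22\,\kappa s_0<1$ for all $\theta$. Hence the integrand in~\eqref{eq:far} is at most $T(\theta d)$, where
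\[
T:=g\,(1-0.164\sqrt s)^2\ \text{ on }[0,4],\qquad T:=g\ \text{ on }(4,\infty).
\]
Integrating in the variable $s$ gives
\begin{align*}
\int_0^\infty T\D z={}&\ln(1+s_0)-0.656\Big[\sqrt s-\arctan\sqrt s\Big]_{s_0e^{-4}}^{s_0}\\
&+0.164^2\Big[s-\ln(1+s)\Big]_{s_0e^{-4}}^{s_0}\approx1.509 .
\end{align*}
On $[0,4]$ the function $T$ is log-concave. It is at most $0.4$ there, because
\[
y-0.164y^2\le0.35+0.526y\le\sqrt{0.4(1+y^2)},\qquad y=\sqrt s .
\]
At $z=4$ it jumps up from a value above $0.239$ to a value below $0.301$, and then it decreases to $0$. Its total variation is thus at most $0.4+0.161+0.062+0.301<0.93$.

The midpoint rule on $[0,d]$ errs by at most $d/(2N)$ times the total variation. So $\Sq_dT\le1.51+0.0117d$, and~\eqref{eq:far} gives
\[
G(d)\ge1.814+0.1864(d-D)-0.1127d-1.51-0.0117d\ge0.062d-0.555 .
\]
This is at least $0.003d$, which completes the proof of~\eqref{eq:goal}.
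\end{proof}

\begin{remark}
The theorem covers all admissible depths. In particular, it covers the subcritical ones and the truncated Fourier series used in~\cite{BLSS}.
\end{remark}

\subsection{Influence of the mean depth}

\begin{theorem}\label{thm:fail}
Let $\kappa$ and $s_0$ be as in~\eqref{eq:data}, and let $N=\infty$. If $D\le3.3$ or $D\ge5.4$, then $h_0$ is not a global maximizer of~\eqref{eq:P}, whatever $L$ and $Q_0$.
\end{theorem}

\begin{proof}
The function $t\,m(t)-\int_0^tm$ vanishes at $0$ and has derivative $t\,m'(t)$, so it increases and then decreases. By~\eqref{eq:prim}, its value at $3.3$ is $\approx0.015$. The second inequality of~\eqref{eq:nec} therefore fails for $D\le3.3$.

For $t\ge5.4$ we have $t\lambda(t)>1$, so $t\,m(t)$ decreases. For $D\ge5.4$ this gives
\[
D\,m(D)\le5.4\,m(5.4)<0.5173<\int_0^{\ln100}\psi^2\D z<\int_0^Dmc\D z,
\]
and the first inequality of~\eqref{eq:nec} fails.
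\end{proof}

\begin{remark}
With the extinction coefficient of the reference pond, the theorem applies to $h_0\le0.28$\,m and to $h_0\ge0.47$\,m. It also applies under the compensation condition $m(D)=\tau R/k$ of~\cite{BL}. Indeed, the values of~\cite{BLSS} give $\tau R/k<0.004$, which forces $D>5.4$.
\end{remark}

\section{Conclusions and future works}

In the periodic model with fixed volume and no mixing, the flat topography is always critical, but its global optimality depends on the optical depth. For a continuum of layers in weak light, it is globally optimal exactly up to the threshold $D^*$. For the pond of~\cite{BLSS} with at least $40$ layers, it is the unique global maximizer.

In strong light we have not determined the exact range of depths for which the flat bottom is optimal. For the light and species of~\eqref{eq:data} and $N=\infty$, this range contains a neighborhood of $\ln100$ and lies inside $(3.3,5.4)$. Whether~\eqref{eq:nec} describes it exactly remains open, as does the best shape outside it. The pits of Remark~\ref{rem:smooth} are admissible in the model, but they may be too steep for a laminar flow, so slope constraints also deserve study. Appendix~\ref{app:second} shows that gentle undulations already beat the flat bottom when the light is weak and the culture is very turbid.

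\appendix

\section{Estimates for the reference raceway}\label{app:est}

We use the Peano formula for the midpoint rule:
\begin{equation}\label{eq:peano}
\int_0^tf-\Sq_tf=\int_0^t\mathcal Kf'',\qquad0\le\mathcal K\le\frac{t^2}{8N^2},\qquad\int_0^t\mathcal K=\frac{t^3}{24N^2}.
\end{equation}
Here $\mathcal K(z)$ is half the squared distance from $z$ to $(t/N)\mathbb Z$, and $f''$ may be a measure. Note also that $m\le(1+2\sqrt\kappa)^{-1}<0.55$ and $m\le s$. Hence $m\le0.55\min(1,e^{3.8-z})$.

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
We have
\[
m=\frac1\omega\Big(\frac s{s+r_-}-\frac s{s+r_+}\Big)=\frac1\omega\int_{\ln r_-}^{\ln r_+}\chi(\ln s-u)\D u,\qquad
\chi(v):=\frac1{4\cosh^2(v/2)} .
\]
With $y=\tanh(v/2)$, the ratios $\chi^{(j)}/\chi$ for $j=1,\dots,4$ are
\[
-y,\qquad\tfrac12(3y^2-1),\qquad y(2-3y^2),\qquad1-\tfrac{15}2y^2(1-y^2).
\]
They all lie in $[-1,1]$, so $|m^{(j)}|\le m$ for $j\le4$.

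Let $f=(z^2m')'$. Then $F''(t)=t^{-2}\Sq_tf$, while $m'(t)=t^{-2}\int_0^tf$. Moreover,
\[
\int_0^\infty|f''|\D z\le0.55\int_0^\infty(z^2+6z+6)\min(1,e^{3.8-z})\D z<79,
\]
and $|\int_0^\infty f''|=2|m'(0)|<0.4$. The negative part of $f''$ therefore has integral less than $40$. By~\eqref{eq:peano},
\[
F''(t)\le m'(t)+\frac{40}{8N^2}\le m'(t)+0.0032 .
\]
Integrating twice from $D$ gives the bound on $\Delta$.

Next, $F(D)=\Sq_Dm$, $p=D^{-1}\Sq_D\big((zm)'\big)$ and $P=D^{-1}\Sq_D(\psi^2)$. On $[0,D]$ we have $|m''|\le0.55$ and $|(zm)'''|\le0.55(D+3)<4.2$. Also $(\psi^2)''\ge-2\ell'\psi^2\ge-0.25$, by $\ell'\le m$ and Lemma~\ref{lem:profile}(1), whose proof does not use the present lemma. By~\eqref{eq:peano}, the three errors in the relevant directions are at most $0.0014$, $0.00232$ and $0.00014$. The claims follow from~\eqref{eq:values}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
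(1) Since $\ell=(3+s-\kappa s^2)/(2q)$, the maximum of $\psi$ is attained at the point $z_1\approx1.096$ where $s=(1+\sqrt{1+12\kappa})/(2\kappa)$. There $\psi^2\approx0.2195$ and $m\approx0.399$. Further, $\psi(0)^2\approx0.1543$, $\psi(2)^2\approx0.1593$ and $\sqrt\kappa\,\psi(0)\approx0.1647$. Log-concavity gives the lower bound on $[0,2]$.

(2) Since $5\kappa\le1$, we have $\kappa s(s+2)(s+4)\le(1+s)q$. By~\eqref{eq:slopes}, this means that $-a'/a\le s/(s+4)$. From $e^z\ge e^2(z-1)$ and $4e^2>s_0$ we get $z\le1+4/s$. Hence $-za'/a\le1$.

Next, $\lambda''=-\lambda m(1-2\omega^2m)$, with $0<1-2\omega^2m<1$. So $\lambda$ is concave where it is positive, and $-m'=\lambda m$ is log-concave there.

(3) We have
\[
\varphi=z^2gc\,\ell^2=\frac{z^2\kappa s^3(3+s-\kappa s^2)^2}{4(1+s)q^3}.
\]
On $[0,z_1]$ we have $gc\le0.77$ and $\ell'\le m\le0.4$. So $\varphi\le0.124\,z^2(1.1-z)^2$ there, which gives $\varphi\le0.012$ and $\varphi\le0.03z$.

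On $(z_1,\infty)$ the function $\ell$ is log-concave. Indeed, it is concave where $\lambda\ge0$. Where $-\frac12<\lambda<0$, we have $m\ge0.39$ and
\[
\ell\ell''\le\big(\tfrac12+\lambda\big)|\lambda|m\le\frac m{16}\le(0.8m)^2\le\ell'^2 .
\]
Hence $\ln\varphi$ and $\ln(\varphi/z)$ are concave on $(z_1,\infty)$ and lie below their tangents. We evaluate $\varphi$ and
\[
(\ln\varphi)'=\frac2z-3+\frac s{1+s}-\frac{2(s-2\kappa s^2)}{3+s-\kappa s^2}+\frac{3(s+2\kappa s^2)}q
\]
at four points, to four decimals:
\[
\begin{array}{c|cccc}
s&3&1.5&1.2&0.4\\\hline
z&2.0584&2.7515&2.9747&4.0733\\
\varphi&0.1410&0.3118&0.3224&0.1302\\
(\ln\varphi)'&2.1100&0.3556&-0.0468&-1.4687
\end{array}
\]
At the second point, $\varphi/z<0.1134$ and its logarithmic derivative lies in $(-0.008,0)$. Hence $\varphi\le0.116z$ on $(z_1,\infty)$, and so everywhere. The midpoint rule is exact for linear functions, which gives $K(t)^2\le0.058t^2$.

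The maximum of $\varphi$ lies between the second and third points. The tangent at the third point bounds it by $0.326$. Adding the tangents at the first and fourth points, we get
\[
\varphi\le\tilde\varphi+0.012\cdot\mathbf 1_{[0,1.1]},\qquad
\tilde\varphi(z):=0.326\min\big\{e^{2.1(z-2.45)},\,1,\,e^{-1.46(z-3.45)}\big\}.
\]
The integral of $\tilde\varphi$ is less than $0.705$. The negative part of $\tilde\varphi''$ consists of two atoms, of total mass $0.326\cdot3.56$. For $t\le9.5$, \eqref{eq:peano} therefore gives $\Sq_t\tilde\varphi\le0.705+0.009$. Finally, $\Sq_t\mathbf 1_{[0,1.1]}\le1.1+t/(2N)\le1.22$. Thus $K(t)^2\le0.714+0.015<0.73$.
\end{proof}

\section{Second order conditions}\label{app:second}

We compute the second variation one frequency at a time, in the manner of~\cite{BFG}. The parameters are arbitrary. Let $d=D+\delta\sin(2\pi nx/L)$ and $\Omega_n:=2\pi nQ_0/(k_rV)$. Since $a(1-C_\theta)=1+b-aC_\theta$, formula~\eqref{eq:exact} becomes
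\[
J(h)=\frac1{DL}\int_0^LF(d)\D x+\int\big\langle(m(\theta d)-m(\theta D))(b-aC_\theta)\big\rangle\D\nu .
\]
Linearizing~\eqref{eq:C}, with $a$ and $c'$ on the right evaluated at $\theta D$, gives
\[
b-aC_\theta=\delta\,\theta c'\,\operatorname{Im}\Big(\frac{ia\Omega_n}{a+i\Omega_n}e^{2\pi inx/L}\Big)+O(\delta^2).
\]
It follows that
\[
J(h)-J(h_0)=\frac{\delta^2}{4D}\bigg[F''(D)+\frac2{D^2}\,\Sq_D\Big(z^2m'c'\frac{a\,\Omega_n^2}{a^2+\Omega_n^2}\Big)\bigg]+O(\delta^3).
\]
The bracket depends on $n$. The expression in~\cite[Appendix~B]{BLSS} does not, because it is the second derivative of the Hamiltonian in $h$ and leaves out the response of the state.

Now let $N=\infty$ and $I_s\le I_{\rm opt}$, and let $\varepsilon\to\infty$ with the other data fixed. Then $F''(D)=m'(D)=O(e^{-D})$. The second term in the bracket is at least a positive multiple of $D^{-2}$, since $m'c'>0$ for $z>0$. For a sufficiently turbid culture in weak light, the flat topography is thus not even a local maximizer.

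\end{document}
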